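\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ev}{\mathrm{ev}}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Hankel matrix completions and Hamburger moment completions of exponential algebraic degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a partial Hankel matrix of order $n+1$ whose first and last entries are specified. A positive definite Hankel completion requires the last entry to exceed a threshold, which is a piecewise algebraic function of the other specified entries. We determine the degree of this function when the missing entries form one gap of even length $c$, with $\alpha\ge1$ entries before the gap, $\beta\ge1$ entries between the gap and the last entry, and $\alpha+\beta\ge4$. The degree is $\binom{c+\min(\alpha,\beta)}{c}$ and the Galois group is the full symmetric group. The largest degree over all patterns lies between $(2.618\ldots-o(1))^n$ and $5.303^n$. Over patterns of even integers it is exactly $\max_k\binom{n-k}{k}$ for $n\ge6$. For all but an exponentially small fraction of patterns, every test for completability by polynomial inequalities has exponential degree, and the threshold cannot be expressed by radicals.
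\end{abstract}

\end{frontmatter}

\section{Introduction}
The \emph{Hamburger moments} of a positive measure $\mu$ on the real line are the numbers
\[
s_p=\int_{\R}x^p\,\mathrm{d}\mu(x),\qquad p=0,1,2,\ldots.
\]
Real numbers $s_0,\ldots,s_{2n}$ are the first moments of a measure with infinite support exactly when the Hankel matrix $H_n=[s_{i+j}]_{i,j=0}^n$ is positive definite. If $s_p$ is known only for $p$ in a set $P$, called the \emph{pattern}, then such a measure exists exactly when the missing values can be chosen to make $H_n$ positive definite. All completions in this paper are Hankel completions.

Choi and Jafari \cite{CJ} call a pattern \emph{positive definite completable} if a completion exists whenever the fully specified principal submatrices are positive definite. They establish this for sets of odd integers, for initial segments and for arithmetic progressions starting at $0$. Their constructions use Schur complements, the atoms of a representing measure, and radicals of these atoms. They also show that the property fails for some small patterns. For such patterns one may still hope for a criterion using other determinants of moderate order, or for a formula built from the same operations. We show that most patterns admit neither.

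Throughout, $n\ge1$ and \emph{every pattern satisfies $\{0,2n\}\subseteq P\subseteq\{0,1,\ldots,2n\}$}. We put $P'=P\setminus\{2n\}$ and write the data as $(s,t)$, where $s\in\R^{P'}$ and $t=s_{2n}$.

\begin{defn}
Let $U_P$ be the set of $s\in\R^{P'}$ such that $(s,t)$ has a positive definite completion for some $t$. For $s\in U_P$, the \emph{threshold} $\theta_P(s)$ is the infimum of these $t$.
\end{defn}

Thus $(s,t)$ has a positive definite completion if and only if $s\in U_P$ and $t>\theta_P(s)$.

\begin{defn}
A \emph{boundary polynomial} of $P$ is an irreducible real polynomial $h(s,t)$ such that $h(s,\theta_P(s))=0$ on some nonempty open subset of $U_P$. The \emph{degree} $d(P)$ is the largest degree in $t$ of a boundary polynomial.
\end{defn}

\begin{ex}
If no entry is missing, then $\theta_P=v^TH_{n-1}^{-1}v$ with $v=(s_n,\ldots,s_{2n-1})^T$, so $d(P)=1$. Every principal minor of $H_n$ has degree at most one in $t$. Hence, by Proposition~\ref{prop:test} below, $d(P)=1$ whenever the fully specified principal minors decide completability.
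\end{ex}

\begin{ex}\label{ex:intro}
The fully specified principal submatrices of
\[
H_3=\begin{bmatrix}
1&0&?&?\\
0&?&?&1\\
?&?&1&1\\
?&1&1&t
\end{bmatrix}
\]
are positive definite when $t>1$. A positive definite completion exists exactly when
\[
t>b+\frac1{1+b^2}\approx1.428,
\]
where $b$ is the positive root of $b^6+b^4-b^2+b-1$. This threshold cannot be expressed by radicals; see Example~\ref{ex:check}.
\end{ex}

Section 2 collects the tools and the earlier work. In Section 3 we solve a complex moment problem with one gap and find its Galois group. In Section 4 this gives the exact degree of the patterns with one gap described in the abstract. For $n\ge3$, a centrally placed gap gives degree at least $\varphi^{2n-1}/(n+1)$, where $\varphi$ is the golden ratio. For almost all integer data in $U_P$, the threshold of such a pattern cannot be reached by radicals, even together with the eigenvalues of any matrices of order less than $d(P)$.

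In Section 5 we show that the construction is exactly optimal among patterns of even integers when $n\ge6$, and that no pattern has degree above $5.303^n$. In Section 6 we show that degrees multiply along suitable consecutive principal submatrices. It follows that all but an exponentially small fraction of patterns have exponential degree and a threshold that cannot be expressed by radicals.

\section{Preliminaries}
Let $\Pi_m$ be the space of polynomials of degree at most $m$. We identify a sequence $(s_0,\ldots,s_m)$ with the functional $\ell\in\Pi_m^*$ given by $\ell(x^p)=s_p$, and write $\ev_a(f)=f(a)$ and $\ev'_a(f)=f'(a)$. A \emph{general} point of an irreducible variety is one outside a suitable proper algebraic subset.

\begin{thm}[see \cite{Sch}, Chapter 9]\label{thm:psd}
The matrix $H_n$ is positive semidefinite if and only if there are finitely many $x_i\in\R$ and $w_i>0$ such that
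\[
s_p=\sum_i w_ix_i^p\quad(0\le p<2n),\qquad s_{2n}\ge\sum_i w_ix_i^{2n}.
\]
\end{thm}

Let $K_P\subseteq\R^P$ be the convex cone of data having a positive semidefinite completion. Every such completion satisfies $|s_p|\le s_0+s_{2n}$, so $K_P$ is closed. Its interior consists of the data having a positive definite completion. Hence $U_P$ is a nonempty open convex cone, and $\partial K_P$ consists of the graph of $\theta_P$ and of points lying over $\partial U_P$.

The function $\theta_P$ is convex, continuous, homogeneous of degree one and semialgebraic over $\Q$. It is therefore analytic on a dense open semialgebraic set, and algebraic over $\Q(s)$ on each component of that set. So $P$ has finitely many boundary polynomials up to scalars, and their product vanishes on the whole graph. Each is irreducible over $\C$, because its real zero set has codimension one.

\begin{lem}\label{lem:support}
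Let $s\in U_P$ and $s_{2n}=\theta_P(s)$. There is a monic polynomial $f=\sum_{p\in P}f_px^p$ of degree $2n$, nonnegative on $\R$, such that
\[
s_p=\sum_{i=1}^j w_ix_i^p\qquad(p\in P),
\]
where $w_i>0$, the $x_i$ are real zeros of $f$, and the vectors $(x_i^p)_{p\in P}$ are linearly independent.
\end{lem}
\begin{proof}
Take a nonzero linear form that is nonnegative on $K_P$ and vanishes at the boundary point $(s,\theta_P(s))$. Let $f_p$ be its coefficients. Then $f\ge0$ on $\R$. Since $(s,\theta_P(s)+1)$ is an interior point, $f_{2n}>0$, and we may take $f_{2n}=1$. Apply Theorem~\ref{thm:psd} to a completion. Since $\sum f_ps_p=0$, every $x_i$ is a zero of $f$ and the last inequality is an equality. Carath\'eodory's theorem for cones gives the linear independence.
\end{proof}

The degree $d(P)$ is a lower bound for every polynomial criterion.

\begin{prop}\label{prop:test}
Suppose that the signs of finitely many nonzero polynomials on $\R^P$ decide whether the data have a positive definite (or a positive semidefinite) completion. Then each boundary polynomial of $P$ divides one of them. In particular, if they are determinants whose entries are affine in the data, one of these determinants has order at least $d(P)$.
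\end{prop}
\begin{proof}
Completable and noncompletable data accumulate at every point of the graph of $\theta_P$, so the product of the given polynomials vanishes on the graph. For a boundary polynomial $h$, a piece of the graph is Zariski dense in $\{h=0\}$. Hence $h$ divides the product, and $h$ is irreducible.
\end{proof}

In 1984, Grone, Johnson, S\'a and Wolkowicz \cite{GJSW} proved that principal minors decide unstructured completability for chordal patterns. Choi and Jafari \cite{CJ} studied the Hankel analogue. In 2021, Zalar \cite{Zal} used Schur complements to solve the truncated Hamburger problem when the set of missing indices is $\{1\}$, $\{1,2\}$, $\{2n-1\}$ or $\{2n-2,2n-1\}$, and he raised the question of further gaps. Such gaps arise from moment problems on plane curves; see Fialkow and Zalar \cite{FZ}. Averkov and Scheiderer \cite{AS} described convex hulls of monomial curves by small linear matrix inequalities with auxiliary variables. Our bounds concern criteria in the specified entries alone. We know of no earlier superpolynomial degree bound for these.

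The use of Galois groups to exclude formulas in optimization goes back at least to Bajaj \cite{Baj}. Nie, Ranestad and Sturmfels \cite{NRS} studied the algebraic degree of semidefinite programs with generic constraint matrices. That does not cover the fixed $0$--$1$ constraint matrices of a Hankel pattern. The binomial coefficients $\binom{N-k}{k}$ below are classical as degrees of secant varieties of rational normal curves, and Section 5 uses the duality between these varieties and multiple root loci; see Lee and Sturmfels \cite{LS}. Counting extremal atoms by Descartes' rule is standard in the theory of Chebyshev systems \cite{KS}. The separation of scales in Section 6 is modelled on Viro's patchworking.

We use the fact that the Galois group of a generically finite dominant map of complex varieties equals its monodromy group (Harris \cite{Har}), together with the following two theorems.

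\begin{thm}[Multihomogeneous B\'ezout theorem, see \cite{MS}]\label{thm:bezout}
Consider $m_1+\cdots+m_r$ equations on $\PP^{m_1}\times\cdots\times\PP^{m_r}$ over $\C$, the $i$th of multidegree $(d_{i1},\ldots,d_{ir})$. Let $b$ be the coefficient of $z_1^{m_1}\cdots z_r^{m_r}$ in $\prod_i\sum_j d_{ij}z_j$. There are at most $b$ isolated solutions. If the solution set is finite or empty, the number of solutions counted with multiplicity is $b$.
\end{thm}

\begin{thm}[Hilbert, S. D. Cohen; see \cite{Ser}, \S\S3.3--3.4]\label{thm:hilbert}
Let $h\in\Q[s_1,\ldots,s_m,t]$ be irreducible over $\Q(s)$. For all $a\in\Z^m$ outside a set of density zero, $h(a,t)$ is irreducible over $\Q$ and has the same degree and Galois group as $h$ has over $\Q(s)$.
\end{thm}

\section{Complex Moment Completions}

In this section all polynomials and varieties are complex. Fix integers $\alpha,\beta,c\ge1$ and put
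\[
E=\alpha+c,\qquad V_{\alpha,\beta}=\Pi_{\alpha-1}+x^E\Pi_{\beta-1}.
\]
If $f\ne0$ has nonzero roots of multiplicities $m_1,m_2,\ldots$, let $\nu(f)=\sum_i(m_i-1)$. The first lemma says that multiple roots impose independent conditions in spite of the gap.

\begin{lem}\label{lem:roots}
The set of nonzero $f\in V_{\alpha,\beta}$ with $\nu(f)\ge j$ is empty or has dimension at most $\alpha+\beta-j$.
\end{lem}
\begin{proof}
Divide this set into finitely many parts according to the degree of $f$, its order at $0$, and the multiplicities $m_i$ of its nonzero roots $x_i$. Near a smooth point $f$ of one part the roots vary analytically, so every tangent vector is divisible by $G=\prod_i(x-x_i)^{m_i-1}$. Let $S$ be the space of multiples of $G$ in $V_{\alpha,\beta}$. It suffices to prove
\begin{equation}\label{eq:dimS}
\dim S\le\alpha+\beta-\deg G.
\end{equation}

Write $f=A+x^EB$ with $A\in\Pi_{\alpha-1}$ and $B\in\Pi_{\beta-1}$. If $B=0$ or $A=0$, then $G$ divides $A$ or $B$, respectively. In that case $\Pi_{\alpha-1}$ or $x^E\Pi_{\beta-1}$ alone maps onto $\C[x]/(G)$, and \eqref{eq:dimS} follows.

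Otherwise write $(A,B)=u\,(A_0,B_0)$ with $A_0,B_0$ coprime, and put
\[
f_0=A_0+x^EB_0,\quad G_0=\gcd(G,f_0),\quad
r=\min(\alpha-1-\deg A_0,\ \beta-1-\deg B_0).
\]
Define a linear map on $S$ by
\[
\Phi(A_1+x^EB_1)=A_0B_1-B_0A_1=B_1f_0-B_0\,(A_1+x^EB_1).
\]
Its kernel consists of the $vf_0$ with $\deg v\le r$ and $(G/G_0)\mid v$. Since $v=u$ is allowed, the kernel has dimension $r+1-\deg G+\deg G_0$.

The image consists of multiples of $G_0$ of degree at most $\alpha+\beta-2-r$. It is not zero. Indeed, $xf'\in S$ and
\[
u\,\Phi(xf')=A(EB+xB')-xA'B=x^{1-E}A^2\,(x^EB/A)',
\]
where $x^EB/A$ is nonconstant because $\deg A<E$. So the image has dimension at most $\alpha+\beta-1-r-\deg G_0$. Adding the two dimensions gives \eqref{eq:dimS}.
\end{proof}

From now on let $\alpha+\beta=2k\ge4$, and put
\[
M=2k+c-1,\quad I=\{0,\ldots,\alpha-1\}\cup\{E,\ldots,M\},\quad
D=\binom{c+\min(\alpha,\beta)}{c}.
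\]
For $s\in\C^I$ consider the system
\begin{equation}\label{eq:system}
\sum_{i=1}^k w_ix_i^p=s_p\qquad(p\in I).
\end{equation}
A \emph{solution} has nonzero weights $w_i$ and distinct nonzero nodes $x_i$, and is taken up to reordering. The substitution $(w_i,x_i)\mapsto(w_ix_i^M,1/x_i)$ interchanges $\alpha$ and $\beta$. In the next two lemmas we therefore assume $\alpha\ge\beta$, and put $\delta=\alpha-k=k-\beta$ and $V=V_{\alpha,\beta}$. Let
\[
X=\{([q],\ell)\in\PP(\Pi_k)\times\Pi_M^*:\ \ell(x^aq)=0\text{ for }0\le a\le M-k\}.
\]
This is a vector bundle of rank $k$ over $\PP^k$, so it is smooth and irreducible of dimension $2k$. Define $\pi:X\to\C^I=V^*$ by $\pi([q],\ell)=\ell|_V$.

If $q$ has $k$ distinct roots $x_i$, then $\ell=\sum w_i\ev_{x_i}$. Let $X^0$ be the open set on which this holds with all $x_i$ and $w_i$ nonzero. The solutions of \eqref{eq:system} are the points of $\pi^{-1}(s)\cap X^0$. Finally, let $\Omega\subseteq\C^I$ be the set where $\det H_{\delta-1}\det H_\delta\ne0$, with $\det H_{-1}=1$. Since $2\delta<\alpha$, this condition involves only $s_0,\ldots,s_{\alpha-1}$.

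\begin{lem}\label{lem:count}
The map $\pi$ is proper over $\Omega$, and its general fiber consists of $D$ points of $X^0$.
\end{lem}
\begin{proof}
Let $s\in\Omega$. The equations $\ell(x^aq)=0$ with $a<\delta$ involve only $s_0,\ldots,s_{\alpha-1}$. Since $H_{\delta-1}$ is invertible, they confine $[q]$ to a linear subspace $\PP^\beta$ on which $\deg q\ge\delta$. Homogenize the other $\beta+c$ equations by multiplying the specified entries by a new variable $z$. They become bilinear equations on $\PP^\beta\times\PP^c$, where $z$ and the $c$ missing entries are the coordinates of $\PP^c$.

A solution with $z=0$ would give a nonzero $\ell$ annihilating $V$ and $q\Pi_{M-k}$. But $\delta\le\deg q\le\alpha$, so division by $q$ gives
\[
\Pi_{\alpha-1}+q\Pi_{M-k}\supseteq\Pi_{M-k+\delta}=\Pi_{E-1},
\]
and thus $V+q\Pi_{M-k}=\Pi_M$. So there is no such solution. This identifies $\pi^{-1}(\Omega)$ with a closed subset of $\Omega\times\PP^k\times\PP^c$ and proves properness.

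The B\'ezout number is $\binom{\beta+c}{c}=D>0$, so every fiber over $\Omega$ is nonempty. Since $\dim X=2k$, the general fiber is finite, reduced and contained in $X^0$. It has $D$ points by Theorem~\ref{thm:bezout}.
\end{proof}

\begin{lem}\label{lem:fold}
Let $Y\subseteq\Omega$ be an irreducible hypersurface of critical values of $\pi$. Over a general point of $Y$ there is exactly one critical point. Near it, $\pi$ has the form $(z_1,z_2,\ldots,z_{2k})\mapsto(z_1^2,z_2,\ldots,z_{2k})$ in suitable coordinates.
\end{lem}
\begin{proof}
The critical points form a hypersurface in $X$. We first show that each component $R$ of it that dominates $Y$ meets $X^0$.

The set where $q$ has $k$ distinct roots and a weight vanishes has image of dimension at most $2k-2$. The rest of $X\setminus X^0$ consists of three irreducible hypersurfaces, given by $q(0)=0$, by the vanishing of the discriminant of $q$, and by $\deg q<k$. If $\beta=1$, the third does not meet $\pi^{-1}(\Omega)$, since $q$ would lie in the kernel of $H_\delta$. In every other case it suffices to find one noncritical point on the hypersurface.

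A tangent vector $(\dot q,\dot\ell)$ to $X$ satisfies $\dot\ell(qg)=-\ell(\dot qg)$ for $g\in\Pi_{M-k}$, and $\dot q\in\Pi_k$ is arbitrary. Hence at a critical point there is a nonzero $f=qg\in V$, with $g\in\Pi_{M-k}$, such that $\ell(\dot qg)=0$ for all $\dot q$. Choose general $x_2,\ldots,x_k$ and put $q_1=\prod_{i\ge2}(x-x_i)$ and $\ell_1=\sum_{i\ge2}\ev_{x_i}$. On the three hypersurfaces take the points
\[
(xq_1,\ \ell_1+\ev_0),\qquad((x-x_2)q_1,\ \ell_1+\ev'_{x_2}),\qquad(q_1,\ \ell_1+\ev_\infty),
\]
where $\ev_\infty$ extracts the coefficient of $x^M$.

Suppose such a point is critical. Hermite interpolation in $\dot q$ shows that $f$ has double zeros at $x_2,\ldots,x_k$. It also shows that $f$ has, respectively, a double zero at $0$, a fourfold zero at $x_2$, or degree at most $M-2$. The first and third of these extra conditions each lower the dimension of $V$ by two, because $\alpha\ge2$ and, in the third case, $\beta\ge2$. A zero of order $m$ at a general point lowers the dimension of any space of polynomials of dimension at least $m$ by exactly $m$, since Wronskians of independent polynomials are nonzero. Thus $f=0$ in each case, a contradiction. So $R$ meets $X^0$.

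In the local coordinates $(w,x)$ on $X^0$, the Jacobian of $\pi$ is $w_1\cdots w_k\Delta(x)$, where $\Delta(x)$ is the determinant of the functionals $\ev_{x_i},\ev'_{x_i}$ on $V$. Hence on $R$ the weights are free and the nodes run through a set of dimension $k-1$.

Let $s$ be a general point of $Y$. Every critical point over $s$ is then a general point of one of the components $R$, and the image of $\mathrm{d}\pi$ there is the tangent hyperplane of $Y$. Let $f\in V$ define this hyperplane. Up to a scalar, $f$ is the only element of $V$ with multiple zeros at all of $x_1,\ldots,x_k$.

As the critical point moves in $R$, these polynomials and their scalar multiples fill a set of dimension $k$, because each determines the nodes up to finitely many choices. By Lemma~\ref{lem:roots}, the polynomials with $\nu\ge k+1$ form a set of dimension at most $k-1$. So $\nu(f)=k$. This means that the $x_i$ are the only nonzero multiple roots of $f$ and that $f''(x_i)\ne0$. Now $s$ determines $f$ up to a scalar, and $f$ determines the nodes. The nodes and $s$ determine the weights, since $\Pi_{k-1}\subseteq V$. The critical point is therefore unique.

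The kernel of $\mathrm{d}\pi$ is spanned by a vector $(\dot w,\dot x)$ with
\[
\sum_i\bigl(\dot w_i\ev_{x_i}+b_i\ev'_{x_i}\bigr)=0\ \text{ on }V,\qquad b_i=w_i\dot x_i .
\]
Up to a scalar, $(b_i)$ depends only on the nodes. It is nonzero because the $\ev_{x_i}$ are independent. The second derivative of $\pi$ along this vector, applied to $f$, is
\[
\sum_i w_i\dot x_i^2f''(x_i)=\sum_i\frac{b_i^2f''(x_i)}{w_i}.
\]
This is nonzero for general weights, which gives the stated normal form.
\end{proof}

\begin{thm}\label{thm:galois}
Let $\alpha,\beta,c\ge1$ and $\alpha+\beta=2k\ge4$. For general $s$, the system \eqref{eq:system} has exactly $D$ solutions. The corresponding values of $\sum_iw_ix_i^{M+1}$ are the roots of a polynomial $h_{\alpha,\beta,c}\in\Q[s,t]$ that is irreducible over $\C$, has degree $D$ in $t$, and has Galois group $S_D$ over both $\C(s)$ and $\Q(s)$.
\end{thm}
\begin{proof}
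For the number of solutions and their monodromy we may assume $\alpha\ge\beta$. The number is given by Lemma~\ref{lem:count}. Fix general values of $s_0,\ldots,s_{\alpha-1}$, and let $L\cong\C^\beta$ be the resulting slice of $\Omega$. The points of $\pi^{-1}(L)$ with $\deg q=k$ correspond to the monic $q$ satisfying $\delta$ linear equations, since the recurrence $\ell(x^aq)=0$ then determines $\ell$. They form an affine space. Hence loops in $L$ permute the $D$ solutions transitively.

The fundamental group of the complement of the critical values in $L$ is generated by conjugates of small loops around their components of codimension one. The critical values to which Lemma~\ref{lem:fold} does not apply have codimension at least two in $\Omega$, and hence in the general slice $L$. By properness and that lemma, each small loop acts trivially or as a transposition. A transitive group generated by transpositions is the full symmetric group. So the monodromy group is $S_D$.

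It remains to show, for any $\alpha$ and $\beta$, that different local branches $(w(s),x(s))$ give different functions $\tau(s)=\sum_iw_ix_i^{M+1}$. Put
\[
f=x^{M+1}-\sum_{p\in I}\frac{\partial\tau}{\partial s_p}\,x^p\in V_{\alpha,\beta+1}.
\]
Differentiating with respect to the local coordinates $w_i$ and $x_i$ gives $f(x_i)=f'(x_i)=0$. The nodes run through an open subset of $\C^k$. If $\nu(f)\ge k+1$ held on an open set, the polynomials in $V_{\alpha,\beta+1}$ with $\nu\ge k+1$ would thus form a set of dimension at least $k+1$. Lemma~\ref{lem:roots} bounds that dimension by $k$. So $\nu(f)=k$ for general $s$, and the gradient of $\tau$ determines the nodes and hence the solution.

The polynomial $\prod(t-\tau)$, taken over the $D$ branches, therefore has distinct roots and Galois group $S_D$ over $\C(s)$. Its coefficients lie in $\Q(s)$ because the system is defined over $\Q$. Clearing denominators and removing the content gives $h_{\alpha,\beta,c}$.
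\end{proof}

\section{Positive Definite Hankel Completions with One Gap}

We now show that the threshold is a root of the polynomial just constructed. The following is our main lower bound.

\begin{thm}\label{thm:gap}
Let $\alpha,\beta,c\ge1$ and $\alpha+\beta=2k\ge4$, and let
\[
G=\{0,1,\ldots,2k+c\}\setminus\{\alpha,\ldots,\alpha+c-1\}.
\]
Suppose that either \textup{(i)} $c$ is even and $P=G$, or \textup{(ii)} $P=\{2p:p\in G\}$. Then $h_{\alpha,\beta,c}$ is, up to a scalar, the only boundary polynomial of $P$. In particular,
\[
d(P)=\binom{c+\min(\alpha,\beta)}{c},
\]
and the Galois group of the threshold is the full symmetric group.
\end{thm}
\begin{proof}
Let $s\in U_P$, and take $f$ and the atoms from Lemma~\ref{lem:support}.

(i) Consecutive elements of $P$ differ by odd numbers. Let $p<p'$ be consecutive exponents occurring in $f$. They contribute one to the combined number of sign changes of $f(x)$ and $f(-x)$ if $p'-p$ is odd. They contribute at most two if $p'-p$ is even, and then an element of $P$ lies between them. Since $|P|=2k+1$, Descartes' rule shows that $f$ has at most $2k$ nonzero real roots, and at most $2k-1$ if $f(0)=0$. Real roots of $f$ have even multiplicity.

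Hence either there are exactly $k$ atoms, all nonzero, or there are at most $k-1$ nonzero atoms and possibly an atom at $0$. The second case involves at most $2k-1$ parameters, so it occurs only for $s$ in a semialgebraic set of dimension less than $2k$. Thus for a dense set of $s$, the atoms solve \eqref{eq:system} and $\theta_P(s)=\sum w_ix_i^{M+1}$. By Theorem~\ref{thm:galois} and continuity, $h_{\alpha,\beta,c}$ vanishes on the whole graph.

(ii) Here $f(x)=F(x^2)$, where $F\ge0$ on $[0,\infty)$ and $F$ has exponents in $G$. By Descartes' rule $F$ has at most $2k$ positive roots, and at most $2k-1$ if $F(0)=0$. The argument of (i) applies to the distinct values among the $x_i^2$, with $s_{2p}$ in place of $s_p$.
\end{proof}

\begin{cor}\label{cor:golden}
Let $n\ge3$ and $\varphi=(1+\sqrt5)/2$. Some pattern of $H_n$ with a single gap has
\[
d(P)=\max_k\binom{2n-k}{k}\ge\frac{\varphi^{2n-1}}{n+1}.
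\]
Every test for its completability by signs of polynomials uses a polynomial of at least this degree.
\end{cor}
\begin{proof}
For $N\ge6$ we have $\binom{N-2}{2}>N-1$, so the maximum of $\binom{N-k}{k}$ is attained with $2\le k<N/2$. Take $N=2n$, $\alpha=\beta=k$ and $c=2n-2k$. The $n+1$ numbers $\binom{2n-k}{k}$ add up to the Fibonacci number $F_{2n+1}\ge\varphi^{2n-1}$. The last assertion is Proposition~\ref{prop:test}.
\end{proof}

For instance, let $s_{11},\ldots,s_{28}$ be missing from a Hankel matrix of order $21$. Its minors have degree at most $21$, whereas $d(P)=\binom{29}{11}=34\,597\,290$.

\begin{cor}\label{cor:radicals}
Let $P$ be as in Theorem~\ref{thm:gap}, with $D=d(P)\ge5$. For all integer $s\in U_P$ outside a set of density zero, $\theta_P(s)$ has degree $D$ and Galois group $S_D$ over $\Q$. It then cannot be obtained from the data by finitely many arithmetic operations, radicals, and extractions of roots of polynomials of degree less than $D$.
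\end{cor}
\begin{proof}
The first assertion follows from Theorem~\ref{thm:hilbert}. A number obtained by the listed operations lies in a Galois extension of $\Q$ whose group has only composition factors that are cyclic or are subquotients of $S_{D-1}$. The simple group $A_D$ is neither, since $D!/2>(D-1)!$.
\end{proof}

\begin{remark}
In case (i) of Theorem~\ref{thm:gap}, the threshold is thus expressible by radicals if and only if $c=2$ and $\min(\alpha,\beta)=1$. This exception contains the gap $\{1,2\}$ treated in \cite{Zal}.
\end{remark}

\begin{ex}\label{ex:check}
The pattern $\{0,1,4,5,6\}$ of Example~\ref{ex:intro} has $\alpha=\beta=c=2$, and hence degree $6$. The data there lie in $U_P$, as the choice $s_2=1/2$, $s_3=0$ shows. By the proof of Theorem~\ref{thm:gap} the extremal measure has at most two atoms, so its moments satisfy a recurrence $s_{p+2}=as_{p+1}+bs_p$. This gives
\[
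s_2=b\ge0,\qquad a^2b+b^2=1,\qquad a(1+b^2)=1,\qquad\theta_P=a+b.
\]
So $b=(1-b^2)(1+b^2)^2$, that is, $b$ is the unique positive root of $b^6+b^4-b^2+b-1$. This polynomial is irreducible modulo $2$, and its factorizations into irreducibles modulo $7$ and $11$ are
\[
(b-2)(b^2+3b+1)(b^3-b^2+4),\qquad(b-2)(b-3)(b^4+5b^3+9b^2+4b+9).
\]
Its Galois group is therefore doubly transitive and contains a transposition, so it is $S_6$. The threshold is irrational, since otherwise $b$ would satisfy a rational cubic. The field $\Q(b)$ has no proper subfield other than $\Q$, so the threshold generates it.
\end{ex}

\section{Hamburger Moment Completions of Largest Degree}

Choi and Jafari point out that a pattern of even integers need not be positive definite completable \cite[Remark 3.8]{CJ}. For these patterns we can determine the worst case exactly.

\begin{thm}\label{thm:even}
Let $n\ge6$. The largest degree of a pattern of $H_n$ consisting of even integers is $\max_k\binom{n-k}{k}$.
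\end{thm}
\begin{proof}
The maximum occurs with $2\le k<n/2$, so it is attained in Theorem~\ref{thm:gap}(ii) with $\alpha=\beta=k$ and $c=n-2k$.

Conversely, let $P=\{2p:p\in Q\}$ with $|Q|=m+1$, and put $k=\lfloor m/2\rfloor$. If $k=0$, then $\theta_P=0$. Otherwise let $J$ consist of the $2k$ largest elements of $Q\setminus\{n\}$. In Lemma~\ref{lem:support} write $f(x)=F(x^2)$. By Descartes' rule $F$ has at most $k$ distinct positive zeros, and at most $k-1$ if $m$ is even and $F(0)=0$. If $m$ is odd, then $0\notin J$, and an atom at $0$ does not affect the entries indexed by $J$. Counting parameters as before, we find that for a dense set of data
\[
s_{2p}=\sum_{i=1}^kw_iy_i^p\quad(p\in J),\qquad\theta_P(s)=\sum_{i=1}^kw_iy_i^n .
\]

Consider the pairs $(q,\ell)$ with $q$ monic of degree $k$, $\ell\in\Pi_n^*$ and $\ell(q\Pi_{n-k})=0$. They form a complex affine space of dimension $2k$, and by the above the map to $(\ell(x^p))_{p\in J}$ is dominant. Its general fiber is therefore finite, and $d(P)$ is at most the number of points in it. The value $\ell(x^n)$ is determined by the others. So a fiber is given by $n-k$ equations, bilinear after homogenization, in the $k$ coefficients of $q$ and $n-2k$ unknown values of $\ell$. By Theorem~\ref{thm:bezout}, the general fiber has at most $\binom{n-k}{k}$ points.
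\end{proof}

For an arbitrary pattern the number of extremal atoms is not determined by $|P|$, and we also need the equations satisfied by $f$.

\begin{thm}\label{thm:upper}
Every pattern of $H_n$ satisfies $d(P)\le\bigl(\frac{7+\sqrt{13}}2\bigr)^n$.
\end{thm}
\begin{proof}
Put $N=2n$, $m=|P'|$ and $c=N-m$, and let $V_P$ be the span of the $x^p$ with $p\in P$. For $1\le j\le n$, let $W_j$ be the complex variety of triples $(q,g,\ell)$ such that $q$ and $g$ are monic of degrees $j$ and $N-2j$, and
\[
f:=q^2g\in V_P,\qquad\ell\in\Pi_N^*,\qquad\ell(q\Pi_{N-j})=0.
\]
Let $\psi(q,g,\ell)=\ell|_{V_P}$. Along a smooth path in $W_j$, both $f$ and $\dot f$ are divisible by $q$. Hence $\ell(f)=\ell(\dot f)=0$, and so $\dot\ell(f)=0$. Thus $f$ annihilates the image of $\mathrm{d}\psi$.

Let $h$ be a boundary polynomial and $Y=\{h=0\}\subseteq\C^P$. By Lemma~\ref{lem:support}, each point $(s,\theta_P(s))$ is the image of a point of some $W_j$ at which
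\begin{equation}\label{eq:span}
V_P+q\Pi_{N-j}=\Pi_N.
\end{equation}
Some irreducible component $W$ of some $W_j$ contains such points over a Zariski dense subset of $Y$. As $\mathrm{d}\psi$ is not surjective at any smooth point of $W$, the closure of $\psi(W)$ is $Y$.

At a general point of $W$, the monic polynomial $f$ defines the tangent hyperplane of $Y$, so it is determined by the value of $\psi$. This leaves finitely many choices of $(q,g)$. The open condition \eqref{eq:span} then determines $\ell$. Hence $\dim W=m$. For general $s\in\C^{P'}$, it follows that $W$ contributes at least $\deg_th$ isolated points to the fiber of $W_j$ over $s$.

Eliminate $\ell(x^N)$ by the equation $\ell(x^{N-j}q)=0$. The fiber then has three groups of unknowns: $j$ coefficients of $q$, $v=N-2j$ coefficients of $g$, and $c$ missing entries. There are $c$ equations of multidegree $(2,1,0)$ and $N-j$ equations of multidegree $(1,0,1)$. Put $a=c-v$ and $b=N-j-c$. By Theorem~\ref{thm:bezout}, $a$ and $b$ are nonnegative and
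\[
\deg_th\le2^{a}\binom cv\binom{N-j}{c}=2^a\,\frac{(v+a+b)!}{v!\,a!\,b!}.
\]
Let $\lambda=(1+\sqrt{13})/2$, so that $\lambda^{-1}+2\lambda^{-2}+\lambda^{-2}=1$. Since $v+2a+2b=N$, the right-hand side multiplied by $\lambda^{-N}$ is one term in the expansion of
$(\lambda^{-1}+2\lambda^{-2}+\lambda^{-2})^{v+a+b}=1$. Therefore $\deg_th\le\lambda^{2n}$.
\end{proof}

\begin{remark}
For unrestricted patterns we have not determined the exact exponential rate. Corollary~\ref{cor:golden} and Theorem~\ref{thm:upper} place it between $2.618\ldots$ and $5.302\ldots$. All our bounds concern degrees and exact formulas. They do not bound the cost of approximating a threshold numerically.
\end{remark}

\section{Hankel Matrix Completions for Almost All Patterns}

In this section we pass from principal submatrices to the whole matrix. Let $e\in P$ be even, with $0<e<2n$, and put
\[
P_1=P\cap[0,e],\qquad P_2=(P\cap[e,2n])-e.
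\]
These are the patterns of two principal Hankel submatrices that share the entry $s_e$. Regard $K_{P_1}$ and $K_{P_2}$ as cones in $\R^P$, placed in the coordinates $p\le e$ and $p\ge e$, respectively. Let $K$ be the closure of their sum. For $0<\varepsilon<1$, let $\Lambda_\varepsilon$ multiply $s_p$ by $\varepsilon^{p-e}$ for $p>e$ and fix the other coordinates.

\begin{lem}\label{lem:limit}
Every boundary point of $K$ is a limit of boundary points of $\Lambda_\varepsilon K_P$ as $\varepsilon\to0$.
\end{lem}
\begin{proof}
Apply $\Lambda_\varepsilon$ to the moments of a unit mass at $x$. The result tends to the vector with entries $x^p$ for $p\le e$ and $0$ for $p>e$. For a mass $(\varepsilon/y)^e$ at $y/\varepsilon$, where $y\ne0$, the limit has entries $0$ for $p<e$ and $y^{p-e}$ for $p\ge e$. These vectors generate a dense subcone of $K$. So each point of $K$ is a limit of points of $\Lambda_\varepsilon K_P$.

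Conversely, represent a point of $K_P$ as in Theorem~\ref{thm:psd} and apply $\Lambda_\varepsilon$. The atoms with $|x_i|\le\varepsilon^{-1/2}$ contribute at most $\varepsilon^{1/2}s_e$ in absolute value to each coordinate $p>e$. The other atoms contribute at most $\varepsilon^{1/2}s_e$ to each coordinate $p<e$. Deleting these contributions leaves a point of $K$. So every limit of points of $\Lambda_\varepsilon K_P$ along a sequence $\varepsilon\to0$ lies in $K$.

A ball centered on $\partial K$ contains a point outside $K$. For all small $\varepsilon$ it therefore meets both $\Lambda_\varepsilon K_P$ and its complement, and hence meets its boundary.
\end{proof}

Call a boundary polynomial \emph{solvable} if its Galois group over $\C(s)$ is solvable.

\begin{thm}\label{thm:glue}
Let $h_1$ and $h_2$ be boundary polynomials of $P_1$ and $P_2$, and suppose that $h_2$ involves the first entry of $P_2$. Then $P$ has a boundary polynomial $h$ such that
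\[
\deg_th\ge\deg_th_1\cdot\deg_th_2,
\]
and such that $h$ is solvable only if $h_1$ and $h_2$ both are.
\end{thm}
\begin{proof}
Write $s=(u,s_e,v)$, where $u$ and $v$ list the entries before and after $s_e$. Let $\theta_1(u)$ and $\theta_2(y,v)$ be the thresholds of $P_1$ and $P_2$, restricted to connected open sets on which they are analytic roots of $h_1$ and $h_2$. Put
\[
\eta(u,s_e,v)=\theta_2\bigl(s_e-\theta_1(u),\,v\bigr).
\]
With $y=s_e-\theta_1(u)$, the point $(s,\eta(s))$ is the sum of $(u,\theta_1)\in K_{P_1}$ and $(y,v,\theta_2)\in K_{P_2}$. Let $f_1$ and $f_2$ be the polynomials of Lemma~\ref{lem:support} at these two points. The polynomials $f_2(0)f_1$ and $x^ef_2$ have the same coefficient of $x^e$. Their coefficients therefore combine into a nonzero linear form on $\R^P$ that is nonnegative on $K$ and vanishes at $(s,\eta(s))$. So the graph of $\eta$ lies in $\partial K$.

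For a nonzero polynomial $g$ on $\R^P$, put $g^*=\lim_{\varepsilon\to0}\varepsilon^a\,g\circ\Lambda_\varepsilon^{-1}$, with the integer $a$ chosen to make the limit finite and nonzero. This operation respects products. Let $g$ be the product of the boundary polynomials of $P$ and of a nonzero polynomial in $s$ vanishing on $\partial U_P$. Then $g$ vanishes on $\partial K_P$, and by Lemma~\ref{lem:limit}, $g^*$ vanishes on $\partial K$. Since $\eta$ is analytic, some boundary polynomial $h$ satisfies
\begin{equation}\label{eq:initial}
h^*(s,\eta(s))\equiv0.
\end{equation}

Let $\F=\C(u,s_e,v)$. The algebraic extension $\F(\eta)$ is closed under partial differentiation. We have
\[
\frac{\partial\eta}{\partial u_p}=-\frac{\partial\theta_1}{\partial u_p}\,\frac{\partial\eta}{\partial s_e},
\]
and $\partial\eta/\partial s_e\not\equiv0$ because $h_2$ involves $y$. By Euler's identity, $\theta_1=\sum_pu_p\,\partial\theta_1/\partial u_p$ belongs to $\F(\eta)$. Now $\theta_1$ has degree $\deg_th_1$ over $\F$. Moreover $\F(\theta_1)=\C(u,\theta_1)(y,v)$, where $y$ and the entries of $v$ are algebraically independent over $\C(u,\theta_1)$. Since $\C$ is algebraically closed, $h_2$ stays irreducible over this field and keeps its Galois group. Hence
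\[
[\F(\eta):\F]=\deg_th_1\cdot\deg_th_2 .
\]
By \eqref{eq:initial}, this is at most $\deg_th^*\le\deg_th$.

Finally, suppose that $h$ is solvable. Then $\varepsilon^a\,h\circ\Lambda_\varepsilon^{-1}$ has a solvable Galois group over $\F(\varepsilon)$. Extend the $\varepsilon$-adic valuation to its splitting field. The residue field is a Galois extension of $\F$ whose group is a quotient of the decomposition group, and so is solvable. By Gauss's lemma, $h^*$ splits in the residue field. Thus $\F(\eta)$ lies in a solvable extension of $\F$. Applying this to the tower $\F\subseteq\F(\theta_1)\subseteq\F(\eta)$ shows that $h_1$ and $h_2$ are solvable.
\end{proof}

The next lemma supplies the hypothesis on $h_2$.

\begin{lem}\label{lem:three}
If a pattern has exactly three even elements $0<e<2n$, then one of its boundary polynomials involves $s_0$.
\end{lem}
\begin{proof}
Otherwise $\partial\theta_P/\partial s_0=0$ on a dense open semialgebraic set. By continuity and the convexity of $U_P$, the threshold is then independent of $s_0$. Take $s_0=a>0$, $s_e=1$ and all specified odd entries zero. These data lie in $U_P$, since a multiple of a centered Gaussian measure represents them. H\"older's inequality gives $\theta_P\ge a^{1-2n/e}$, and masses $a/2$ at $\pm a^{-1/e}$ give equality. This value depends on $a$, a contradiction.
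\end{proof}

\begin{thm}\label{thm:almost}
There is a constant $\gamma>0$ such that, for large $n$, all but a fraction $\exp(-\gamma n)$ of the $2^{2n-1}$ patterns of $H_n$ have both of the following properties.
\begin{enumerate}
\item[\textup{(i)}] $d(P)\ge6^{n/400}$. Hence every test for completability by signs of polynomials uses a polynomial of at least this degree.
\item[\textup{(ii)}] There are integer data $s\in U_P$ for which $\theta_P(s)$ cannot be expressed by radicals over $\Q$.
\end{enumerate}
\end{thm}
\begin{proof}
Select each integer below $2n$, including the nonpositive ones, independently with probability $1/2$. Let $P$ consist of $0$, $2n$ and the selected positive integers. Put $e_0=2n$, and let $e_i$ be the second selected even integer below $e_{i-1}$. The $i$th \emph{block} consists of $e_{i-1}$ and the selected integers in $[e_i,e_{i-1})$, all shifted by $-e_i$. The blocks are independent and identically distributed. Each has exactly three even elements, and each equals $\{0,1,4,5,6\}$ with probability $2^{-6}$.

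Let $r=\lfloor n/5\rfloor$. By Chernoff's bound, the following two events hold outside an event of exponentially small probability. First, at least $2r$ of the $n-1$ even integers strictly between $0$ and $2n$ are selected, so that $e_r>0$. Second, at least $n/400$ of the first $r$ blocks equal $\{0,1,4,5,6\}$; the expected number is $r/64\sim n/320$.

By Lemma~\ref{lem:three}, each block has a boundary polynomial involving its first entry. For the block $\{0,1,4,5,6\}$, this polynomial has degree $6$ and Galois group $S_6$ by Theorem~\ref{thm:gap}. Start with any boundary polynomial of $P\cap[0,e_r]$, and attach the blocks $r,r-1,\ldots,1$ in turn by Theorem~\ref{thm:glue}. We obtain a boundary polynomial of $P$ that has degree at least $6^{n/400}$ and is not solvable. With Proposition~\ref{prop:test}, this proves (i).

By homogeneity, the corresponding analytic branch of $\theta_P$ is defined on an open cone. Its minimal polynomial over $\Q(s)$ also has a nonsolvable Galois group. The integer points of an open cone do not have density zero, so Theorem~\ref{thm:hilbert} gives (ii).
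\end{proof}

\end{document}
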